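\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\x}{\mathbf x}

\begin{document}
\title{Mechanism Design for Accessibility Ranges on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to provide free transport to a fixed facility when $n$ agents have private locations and payments are not allowed. Chan, Lin, Wang and Xie introduced this problem on a line. We consider arbitrary finite networks, where an accessibility range is a possibly disconnected set of road segments. A mechanism may use total length $\alpha d$ and is compared with the best range of length $d$. For $\alpha=1$, the best worst-case ratio of strategyproof mechanisms is $\Theta(n)$ for both the social and the maximum cost, with or without randomization. Extra length separates the two objectives. For the social cost, a randomized strategyproof mechanism has a constant ratio at $\alpha=4$. For the maximum cost, every constant $\alpha$ still forces a ratio of $n^{\Omega(1/\alpha^2)}$, even for randomized mechanisms on series-parallel networks. However, a randomized strategyproof mechanism that deliberately leaves gaps in the range has ratio $O(\log n)$ at $\alpha=O(\log n)$, and attains the optimal order $\log n/\log\alpha$ for all $\log^2n\le\alpha\le n$. Gaps are necessary: connected ranges force a maximum-cost ratio of $\Omega(n/\alpha)$.
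\end{abstract}

\section{Introduction}

Facility location problems (FLPs) are the standard testing ground for approximate mechanism design without money \cite{PT}. A planner wants to keep agents close to a facility, but must ask them where they are. A mechanism is strategyproof if no agent gains from a false answer, and the question is how much this requirement costs.

\paragraph{Extending the Accessibility of Facilities.}
When a school or hospital cannot be moved, the planner can offer transport instead. Chan, Lin, Wang and Xie \cite{CLWX} model this by an \emph{accessibility range}, an interval of length $d$ on a line within which travel is free. They give a strategyproof mechanism that is optimal for the social cost, and show that the best deterministic ratio for the maximum cost is $2$. The services that motivate their model, such as school buses and campus shuttles, run on road networks. There the planner also chooses among routes, and an agent can report a distant location in order to pull the main route past their home. We ask whether strategyproofness remains cheap on networks and, if not, how much additional service makes up for it.

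\paragraph{Our Approach: Gaps and Extra Length.}
We let a range be any finite union of road segments, and an agent pays for the part of their trip outside it. An optimal range can always be taken to be a tree containing the facility. A mechanism may nevertheless prefer to leave gaps, because a gap acts as a toll on everyone behind it. We also give the mechanism a \emph{budget factor} $\alpha\ge1$: it may use length $\alpha d$, while the benchmark uses length $d$. On a line, $\alpha=2$ makes the problem trivial, since one can cover distance $d$ in both directions.

\paragraph{Our Contributions.}
Table \ref{tab} summarizes the results. Upper bounds hold on every network. Lower bounds hold for randomized mechanisms that are strategyproof in expectation.

\begin{itemize}
\item Without extra length, one deterministic mechanism is an $n$-approximation for both objectives (Theorem \ref{thm:toll}). This is optimal up to a constant factor for each of them (Theorems \ref{thm:sclb} and \ref{thm:linear}).

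\item For the social cost, a randomized mechanism with connected ranges has ratio $80$ at $\alpha=4$, and ratio $O(\epsilon^{-1}\log(n/\epsilon))$ at $\alpha=1+\epsilon\le2$ (Theorem \ref{thm:sc}).

\item Our main results concern the maximum cost. No constant budget factor removes the polynomial loss, and a polylogarithmic ratio requires $\alpha=\Omega(\sqrt{\log n/\log\log n})$ (Theorem \ref{thm:poly}). Conversely, a randomized mechanism achieves ratio $O(\log n)$ with $\alpha=O(\log n)$, and is optimal up to a constant factor for all $\log^2n\le\alpha\le n$ (Corollary \ref{cor} and Theorem \ref{thm:tree}). Its ranges may be disconnected, which is unavoidable (Proposition \ref{prop:conn}).
\end{itemize}

The bounds for $1<\alpha<\log^2n$ do not all match. In particular, for the maximum cost and large constant $\alpha$, we place the exponent of $n$ only between $\Omega(1/\alpha^2)$ and $O(1/\alpha)$.

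\begin{table}[h]
\centering\small
\caption{Worst-case ratios of randomized strategyproof mechanisms on networks}\label{tab}
\begin{tabular}{lll}
\toprule
Budget factor & Social cost & Maximum cost\\
\midrule
$\alpha=1$ & $\Theta(n)$ & $\Theta(n)$\\
\midrule
$\alpha=1+\epsilon$, $0<\epsilon\le\frac14$ & UB: $O(\epsilon^{-1}\log(n/\epsilon))$ & UB: $n$\\
 & LB: $\Omega(\min\{n,1/\epsilon\})$ & LB: $n^{\Omega(1)}$\\
\midrule
constant $\alpha\ge8$ & $\Theta(1)$ & UB: $O(n^{1/\lfloor\alpha/8\rfloor}\log n)$\\
 & & LB: $n^{\Omega(1/\alpha^2)}$\\
\midrule
$\alpha=8\lceil\log n\rceil$ & $\Theta(1)$ & UB: $O(\log n)$\\
 & & LB: $\Omega(\log n/\log\log n)$\\
\midrule
$\log^2n\le\alpha\le n$ & $\Theta(1)$ & $\Theta(\log n/\log\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section \ref{sec:model} defines the model. Sections \ref{sec:sc} and \ref{sec:mc} give the mechanisms for the two objectives, and Section \ref{sec:lb} proves the lower bounds.

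\paragraph{Related Work.}
The closest work is \cite{CLWX}. Other strategic models with prelocated facilities add shortcuts to a line \cite{CW,CFLW} or build a connection between two separated regions \cite{CLQW,QWLFL}. Fukui et al.\ \cite{FSN} place a shuttle on a line. Bullinger et al.\ \cite{BEK} study the complexity of upgrading a bounded number of edges in a general graph, including the case of a common destination, with publicly known locations. We know of no earlier strategyproofness result for accessibility ranges beyond the line. Locating a single point on a network is well studied \cite{SV,AFPT}. There a dictator is already a $2$-approximation for the maximum cost, in contrast with our polynomial lower bounds.

Several of our tools have precedents. Gaps are a form of money burning \cite{HR}, and Mechanism \ref{mec:toll} aligns incentives in the manner of Groves \cite{Groves}. Fullerton et al.\ \cite{FHP} and Gomes et al.\ \cite{GKSS} enlarge the set of allowed outputs in FLPs. The analysis of Mechanism \ref{mec:rsd} builds on the sampling method for rent-or-buy network design \cite{GKR}, and Mechanism \ref{mec:level} repeatedly samples unsatisfied agents in the spirit of Clarkson \cite{Clarkson}. The network in Theorem \ref{thm:poly} is a relative of the diamond graphs of Imase and Waxman \cite{IW}, and its analysis uses a correlation argument familiar from fingerprinting codes \cite{Tardos}.

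\section{Preliminaries}\label{sec:model}

A \emph{network} is a finite connected graph with positive edge lengths. It includes the interior points of its edges and has shortest-path metric $\dist$. The facility is a vertex $o$. The network and the length $d>0$ are public. There are $n\ge3$ agents with private locations $\x=(x_1,\dots,x_n)$ in the network. We write $\log$ for $\log_2$ and $a^+$ for $\max\{a,0\}$.

A \emph{range} $R$ is a finite union of closed segments of edges, possibly single points, and $|R|$ is its length. The \emph{cost} of a point $z$ is
\[
c(z,R)=\min\{|P\setminus R|: P\text{ is a simple path from $o$ to $z$}\}.
\]
For an interval on a line, this is the cost in \cite{CLWX}. A minimizing path is called \emph{cheapest}, and its initial parts are also cheapest. The function $c(\cdot,R)$ is $1$-Lipschitz and piecewise linear. It equals $\dist(\cdot,R)$ if $R$ is connected and contains $o$. The \emph{social cost} is $\SC(\x,R)=\sum_ic(x_i,R)$ and the \emph{maximum cost} is $\MC(\x,R)=\max_ic(x_i,R)$. For either objective, $\OPT$ denotes the optimum over ranges of length at most $d$.

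A mechanism $f$ maps each profile to a possibly random range. It has \emph{budget factor} $\alpha$ if $|f(\x)|\le\alpha d$ always. It is a $\rho$-\emph{approximation} if the expected objective is at most $\rho\cdot\OPT$ on every profile. Placing all agents at the end of a very long edge shows that no $\rho<1$ is possible on all networks, whatever $\alpha$ is.

A mechanism is \emph{strategyproof} (SP) if $\E\,c(x_i,f(\x))\le\E\,c(x_i,f(x_i',\x_{-i}))$ for all $\x$, $i$ and $x_i'$. It is \emph{universally group strategyproof} (universally GSP) if, for every outcome of its random choices, no coalition has a joint misreport that strictly helps all its members. This implies SP.

We use two basic lemmas. The first shows that disconnected ranges do not improve the benchmark.

\begin{lemma}\label{lem:tree}
For every profile $\x$ and range $R$, there is a tree $T\ni o$ with $|T|\le|R|$ and $\dist(x_i,T)\le c(x_i,R)$ for all $i$.
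\end{lemma}
\begin{proof}
Subdivide edges so that the agents and the endpoints of the segments of $R$ are vertices. Choose cheapest paths $P_i$ from $o$ to $x_i$ in a common shortest-path tree for the lengths in which $R$ is free. Let $Q_i$ be the initial part of $P_i$ of length $|P_i\cap R|$, and let $T=\bigcup_iQ_i$. The rest of $P_i$ has length $c(x_i,R)$, which gives the distance bound.

For $i>1$, the set $P_i'=P_i\cap\bigcup_{j<i}P_j$ is an initial part of some $P_j$ with $j<i$. So $Q_j$ contains the initial part of $P_i$ of length $|P_i'\cap R|$, and $Q_i$ adds at most $|(P_i\setminus P_i')\cap R|$ new length. Summing gives $|T|\le|R|$.
\end{proof}

A connected range containing $o$ meets each edge in at most two segments. Those of length at most a given bound therefore form a compact family in the Hausdorff metric. Hence each objective has an optimal tree $T^*\ni o$. We will use the fact that a closed walk of length at most $2d$ traverses $T^*$.

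The second lemma is the standard partial group strategyproofness property \cite{LSWZ}.

\begin{lemma}\label{lem:move}
Let $f$ be SP, and obtain $\x'$ from $\x$ by moving some agents located at $z$ to arbitrary points. Then $\E\,c(z,f(\x'))\ge\E\,c(z,f(\x))$.
\end{lemma}
\begin{proof}
Move the agents one at a time. Each step is a misreport by an agent whose true location is $z$.
\end{proof}

\section{The Social Cost}\label{sec:sc}

We first give a mechanism that uses no extra length and applies to both objectives. We then show that extra length reduces the social-cost ratio to a constant.

\subsection{A Mechanism without Extra Length}

The mechanism connects everybody and removes the excess length around the facility.

\begin{mechanism}\label{mec:toll}
Given $\x$, let $T$ be a shortest tree containing $o,x_1,\dots,x_n$, and let $D=(|T|-d)^+$. Return $R=\{z\in T:\dist(o,z)\ge D\}$.
\end{mechanism}

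\begin{theorem}\label{thm:toll}
Mechanism \ref{mec:toll} is deterministic and SP, has budget factor $1$, and is an $n$-approximation for both the social cost and the maximum cost.
\end{theorem}
\begin{proof}
If $R\ne\emptyset$, then $T$ contains a path from $o$ to a point at distance $D$. Length at least $D$ is removed from this path, so $|R|\le|T|-D\le d$.

A truthful agent pays at most $\min\{\dist(o,x_i),D\}$: if $\dist(o,x_i)>D$, they follow $T$ for free until their distance to $o$ first equals $D$. Suppose agent $i$ misreports, producing $T'$, $D'$ and $R'$. A path from $o$ to $x_i$ that avoids $R'$ costs at least $\dist(o,x_i)$. Any other path costs at least $D'$ before it first meets $R'$, and at least $\dist(x_i,T')$ after it last leaves $R'$. Joining $x_i$ to $T'$ shows that $|T|\le|T'|+\dist(x_i,T')$, so $D'+\dist(x_i,T')\ge D$. The misreport does not help.

For an optimal tree $T^*$ of either objective, joining all agents to $T^*$ gives $D\le\sum_i\dist(x_i,T^*)$. Both ratios follow from $\MC\le D$ and $\SC\le nD$.
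\end{proof}

\subsection{A Mechanism with Extra Length}

We use random serial dictatorship inside a ball. The ball limits how much length one distant agent can consume.

\begin{mechanism}\label{mec:rsd}
Call a range \emph{admissible} if it is connected, contains $o$, has length at most $\alpha d$, and lies within distance $2d$ of $o$. Start with all admissible ranges and take the agents in uniformly random order. For each agent, keep only the remaining ranges that minimize that agent's cost. Return a surviving range.
\end{mechanism}

The minima exist by compactness. The mechanism is universally GSP, because the first member of a coalition already gets the best range left by the preceding agents.

\begin{theorem}\label{thm:sc}
For the social cost, Mechanism \ref{mec:rsd} is an $80$-approximation when $\alpha=4$. When $\alpha=1+\epsilon$ with $0<\epsilon\le1$, its ratio is at most $5+28\lceil\log(2n/\epsilon)\rceil/\epsilon$.
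\end{theorem}
\begin{proof}
Let $e_i=\dist(x_i,T^*)$ and $V=\sum_ie_i=\OPT$. We give each agent a \emph{link}. If $e_i\le d$, it is a shortest path from $x_i$ to $T^*$. Otherwise it is a shortest path from $o$ to $x_i$, truncated at length $2d$. The link lies within distance $2d$ of $o$ and has length $b_i\le\min\{2e_i,2d\}$.

Together with $T^*$, the link gives agent $i$ cost $(\dist(o,x_i)-2d)^+\le e_i$, and no admissible range gives less. So if the links of an initial group of agents have total length at most $(\alpha-1)d$, each agent $i$ in the group ends with cost at most $e_i$. The social cost is then at most
\[
C(S)=\sum_{i=1}^n\min\Big\{\dist(x_i,o),\ \min_{j\in S}\big(\dist(x_i,x_j)+e_j\big)\Big\},
\]
where $S$ is the group. If $2V\le(\alpha-1)d$, all links fit and $\SC\le V$. Assume otherwise.

Generate the order as the order of first appearance in a sequence of independent uniform draws. If $S$ consists of $m\ge0$ draws, then
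\begin{equation}\label{eq:sample}
\E\,C(S)\le3V+\frac{2dn}{m+1}.
\end{equation}
To see this, take $m+1$ draws and order their nearest points of $T^*$ along a closed walk from $o$. Evaluate the summand of each draw with respect to the other $m$, using its predecessor, or $o$ for the first. These summands total at most $2d$ plus three times the sum of the drawn values $e_j$. By symmetry each has expectation $\E\,C(S)/n$, which proves \eqref{eq:sample}.

Let $u_k=2^kV/(nd)$, and let $k^*$ be the least $k\ge0$ with $u_k\ge1$. Let $S_k$ be the first $2^k-1$ draws. Write $Z_t$ for the link length of draw $t$, and $F_k$ for the event $\sum_{t<2^{k+1}}Z_t>(\alpha-1)d$. Considering the first $F_k$ that occurs gives
\[
\SC\le C(S_{k^*})+\sum_{k<k^*}C(S_k)\mathbf 1[F_k].
\]
By \eqref{eq:sample}, the first term has expectation at most $5V$. Fix $k<k^*$. Deleting at most two specified draws from $S_k$ can only increase $C$, and leaves $m$ draws with $m+1\ge2^{k-1}$. The resulting value is independent of the deleted draws and has expectation at most $(3+4/u_k)V\le7V/u_k$. Also $\E Z_t\le2V/n$.

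\textbf{Case 1}. $\alpha=1+\epsilon$. From $\mathbf 1[F_k]\le\sum_{t<2^{k+1}}Z_t/(\epsilon d)$ we get
\[
\E\big[C(S_k)\mathbf 1[F_k]\big]\le\frac{2^{k+1}}{\epsilon d}\cdot\frac{2V}{n}\cdot\frac{7V}{u_k}=\frac{28V}{\epsilon}.
\]
Since $V>\epsilon d/2$, we have $k^*\le\lceil\log(2n/\epsilon)\rceil$, and the bound follows.

\textbf{Case 2}. $\alpha=4$. On $F_k$ the $Z_t$ with $t<2^{k+1}$ sum to more than $3d$, and each is at most $2d$. Hence $\sum_{t\ne t'}Z_tZ_{t'}\ge3d^2$, and
\[
\E\big[C(S_k)\mathbf 1[F_k]\big]\le\frac{4^{k+1}}{3d^2}\Big(\frac{2V}{n}\Big)^2\frac{7V}{u_k}=\frac{112}{3}u_kV.
\]
As $\sum_{k<k^*}u_k<2$, the ratio is at most $5+224/3<80$.
\end{proof}

\section{The Maximum Cost}\label{sec:mc}

One random sample no longer suffices, because a single overlooked agent determines the objective. The mechanism must find the badly served agents without rewarding others for imitating them.

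\subsection{Connected Ranges}

We first show that connected ranges cannot do this.

\begin{proposition}\label{prop:conn}
For every $\alpha\ge1$, there are a star and a length $d$ for which every randomized SP mechanism with budget factor $\alpha$ and connected ranges has maximum-cost ratio at least $(n-1)/(8\alpha)$.
\end{proposition}
\begin{proof}
Let $d=(n-1)/(2\alpha)$, and take $n$ legs of length $d/2+1$ meeting at $o$. Agent $n$ is at the end of leg $n$. Each agent $i<n$ is at the point $w_i$ of leg $i$ at distance $1$ from $o$. These $n-1$ agents pay at least $n-1-\alpha d=(n-1)/2$ in total, so some $w_i$ has expected cost at least $1/2$.

Move agent $i$ to the end of leg $i$. Then $\OPT\le1$. By Lemma \ref{lem:move}, the point $w_i$ has positive cost with probability at least $1/2$. In that event the range misses a point between $o$ and $w_i$, and lies entirely on one side of it. So agent $i$ or agent $n$ pays at least $d/2$, and the ratio is at least $d/4$.
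\end{proof}

\subsection{Ranges with Gaps}

Our mechanism maintains a rising \emph{level} $h$ and builds only at points whose current cost is at least $h$. New construction can thus bring a cost down to $h$, but never below it. An agent whose report is read receives the best cost still available, and the level rises only on the evidence of such reports.

\begin{mechanism}\label{mec:level}
The parameters are an integer $1\le q\le n$ and a real $\beta\ge4$. Set $B=\beta d$, $\kappa=n^{1/q}$, $R=\emptyset$ and $h=0$. Perform the following round $q$ times, and then return $R$.
\begin{enumerate}
\item Read the reports in a fresh uniformly random order. Call agent $i$ \emph{needy} if $c(x_i,R)>h$, and let $y_1,y_2,\dots$ be the locations of the needy agents as they are read. Stop reading at the first $m$ for which a minimum spanning tree (MST) of $\{o,y_1,\dots,y_m\}$ under $\dist$ is longer than $B$. If such an $m$ exists, the round \emph{overflows}.
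\item If there is no overflow, let $T$ be an MST of $o$ and all needy agents. Otherwise let $T$ be an MST of $\{o,y_1,\dots,y_{m-1}\}$ together with a shortest path from $o$ to $y_m$ truncated at length $B$. MST edges are realized as shortest paths.
\item Replace $R$ by $R\cup\{z\in T:c(z,R)\ge h\}$. If there is no overflow, return $R$.
\item Let $a_t=\dist(y_t,\{o,y_1,\dots,y_{t-1}\})$. Increase $h$ by the $\lceil m/(2\kappa)\rceil$-th largest of $a_1,\dots,a_m$.
\end{enumerate}
\end{mechanism}

The mechanism needs only shortest-path and spanning-tree computations. After Step 3,
\begin{equation}\label{eq:served}
\text{every point of $T$ has cost at most $h$.}
\end{equation}
Indeed, from such a point one can follow $T$ toward $o$ for free until reaching a point whose previous cost was at most $h$.

\begin{lemma}\label{lem:gsp}
Mechanism \ref{mec:level} is universally GSP and has budget factor $2q\beta$.
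\end{lemma}
\begin{proof}
Each $T$ has length at most $2B$, which gives the budget factor. Each $T$ also lies in the ball of radius $B$ around $o$.

Fix the random orders and a coalition. If no member's report is read in the truthful run, the coalition cannot change the output. Otherwise let $i$ be the first member read, and let $(R,h)$ be the state at the start of that round. Neither $i$ nor this state depends on the coalition's reports. We claim that, whatever is reported, the final cost of $i$ is at least
\begin{equation}\label{eq:floor}
\min\big\{c(x_i,R),\ h+(\dist(o,x_i)-B)^+\big\}.
\end{equation}
Let $Q$ be the union of the sets added in this and later rounds. Costs only fall and the level only rises, so $c(z,R)\ge h$ for all $z\in Q$. A path from $o$ to $x_i$ that avoids $Q$ costs at least $c(x_i,R)$. Any other path costs at least $h$ up to its first point in $Q$. That point is in the ball, and the path must afterwards travel at least $(\dist(o,x_i)-B)^+$ outside the ball, where nothing is built. This proves the claim.

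A truthful report attains \eqref{eq:floor}. The final cost never exceeds $c(x_i,R)$, which settles the case that $i$ is not needy. If $i$ is needy, then $T$ comes within $(\dist(o,x_i)-B)^+$ of $x_i$, and \eqref{eq:served} applies. So $i$ cannot gain.
\end{proof}

\begin{theorem}\label{thm:level}
Mechanism \ref{mec:level} is universally GSP, has budget factor $2q\beta$, and has maximum-cost ratio at most
\[
1+2q+(16q+192\ln n)\,\frac{n^{1/q}}{\beta}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:gsp}, only the ratio remains. Let $r=\OPT$ and $m_0=48\kappa\ln n$. Every agent is within $d+r$ of $o$, so every range has maximum cost at most $d+r$. Adding detours to a walk around $T^*$ shows that
\begin{equation}\label{eq:tour}
\text{$o$ and any $m$ agents lie on a closed walk of length at most $2d+2mr$.}
\end{equation}
An overflow at $m$ therefore implies $mr>B/2-d\ge\beta d/4$.

If $r\le d/n$, the first round cannot overflow and all costs are $0$. If $r>\beta d/(4m_0)$, then $d+r\le(1+4m_0/\beta)r$, which is within the claimed bound. So assume $d/n<r\le\beta d/(4m_0)$. Then every overflow has $m>m_0$. Moreover $d+r\le B$, so no path is truncated and $y_1,\dots,y_m\in T$.

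\emph{The level rises slowly.} Let $\lambda$ be the increase in Step 4, and $\nu=\lceil m/(2\kappa)\rceil$. There are $\nu$ points $y_t$ with $a_t\ge\lambda$. These points and $o$ are pairwise at least $\lambda$ apart, so \eqref{eq:tour} gives $(\nu+1)\lambda\le2d+2\nu r$. Thus
\begin{equation}\label{eq:rise}
\lambda\le2r+\frac{4\kappa d}{m}\le\Big(2+\frac{16\kappa}{\beta}\Big)r.
\end{equation}

\emph{The needy set shrinks quickly.} Condition on the state at the start of a round, with needy set $U$. Let $U'$ be the needy set for the range and level at its end. Say the round \emph{fails} if it overflows and $|U'|\ge|U|/\kappa$.

For the analysis, extend $y_t$ and $a_t$ to the entire random order of $U$. Fix $\lambda\ge0$ and an integer $m$ with $m_0\le m\le|U|$. Let $U_t$ be the set of agents in $U$ farther than $\lambda$ from $\{o,y_1,\dots,y_t\}$. Let $X_t$ indicate the event that $a_t>\lambda$ or $|U_{t-1}|<|U|/\kappa$. No member of $U_{t-1}$ is among the first $t-1$ agents, so $X_t=1$ with probability at least $1/\kappa$ given the past. Comparison with a binomial variable and the Chernoff bound give
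\[
\Pr\Big[\sum_{t\le m}X_t<\frac{m}{2\kappa}\Big]\le e^{-m/(8\kappa)}\le n^{-6}.
\]
Suppose the round fails with these values of $m$ and $\lambda$. By \eqref{eq:served}, $U'\subseteq U_m$, so $|U_{t-1}|\ge|U|/\kappa$ for all $t\le m$. Then $\sum_{t\le m}X_t$ counts the indices with $a_t>\lambda$, of which there are at most $\nu-1<m/(2\kappa)$.

The increase is one of at most $n^2$ distances among $o,x_1,\dots,x_n$. There are at most $n$ values of $m$ and at most $n$ rounds. So some round fails with probability at most $n^{-2}$. Since $d+r\le(n+1)r$, failures contribute at most $r$ to the expected maximum cost.

If no round fails, either the mechanism returns in Step 3, or fewer than $n/\kappa^q=1$ agents are needy after round $q$. In both cases every cost is at most the final level, which is at most $q(2+16\kappa/\beta)r$ by \eqref{eq:rise}.
\end{proof}

\begin{corollary}\label{cor}
On every network, Mechanism \ref{mec:level} achieves the following maximum-cost ratios with budget factor $\alpha$.
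\begin{enumerate}
\item[(i)] $O(n^{1/\lfloor\alpha/8\rfloor}\log n)$ for $8\le\alpha\le8\lceil\log n\rceil$. This is $O(\log n)$ at the upper end.
\item[(ii)] $O(\log n/\log\alpha)$ for $\log^2n\le\alpha\le n$ and all sufficiently large $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $q=\lfloor\alpha/8\rfloor$ and $\beta=4$. For (ii), take $q=\lceil2\log n/\log\alpha\rceil$ and $\beta=\alpha/(2q)$, which is at least $4$ for large $n$. Then $n^{1/q}\le\sqrt\alpha$, so the last term in Theorem \ref{thm:level} is $O(q\log n/\sqrt\alpha)=O(q)$.
\end{proof}

\section{Inapproximability Results for Randomized Mechanisms}\label{sec:lb}

Throughout this section, mechanisms may be randomized, may be tailored to the network, and may return disconnected ranges. Each construction also specifies $d$. We write $R$ for the output and $c(z)$ for $c(z,R)$. Agents not needed in a construction are placed at $o$.

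\subsection{Little or No Extra Length}

\begin{theorem}\label{thm:sclb}
For $0\le\epsilon\le1/4$, there is a cycle on which every SP mechanism with budget factor $1+\epsilon$ has social-cost ratio at least $\frac16\min\{n-2,\frac1{8\epsilon}\}$, where $1/0=\infty$.
\end{theorem}
\begin{proof}
Let $d=\min\{2n,1/(2\epsilon)\}\ge2$, so that $|R|\le d+1/2$. Join $o$ to a point $t$ by two sides of length $d$. For $i=1,2$, agent $i$ is at the point $w_i$ of side $i$ at distance $1$ from $o$. The other agents are at $t$, and $\OPT\le1$.

If a cheapest path to $t$ uses one side, then $R$ has length at most $1/2+c(t)$ on the other. Hence $c(t)+c(w_1)+c(w_2)\ge1/2$. If $\E\,c(t)\ge1/6$, we are done. Otherwise we may assume $\E\,c(w_1)\ge1/6$.

Move agent 1 to the midpoint $y$ of side 1. We still have $\OPT\le1$, and $\E\,c(w_1)\ge1/6$ by Lemma \ref{lem:move}. If a cheapest path to $t$ uses side 1, then $\SC\ge(n-2)c(w_1)$. Otherwise $\SC\ge c(y)+c(t)\ge(d-1)/2$. As $c(w_1)\le1$, in both cases
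\[
\SC\ge\min\Big\{n-2,\frac{d-1}2\Big\}\,c(w_1)\ge\min\Big\{n-2,\frac1{8\epsilon}\Big\}\,c(w_1).\qedhere
\]
\end{proof}

For the maximum cost, one misreport is not enough. We use long sequences of misreports to force a constant amount of misplaced length in each of $\Omega(n)$ parts of a route.

\begin{theorem}\label{thm:linear}
There is a series-parallel network on which every SP mechanism with budget factor $1$ has maximum-cost ratio at least $(n-2)/40$.
\end{theorem}
\begin{proof}
\emph{The network.} Let $s=\lfloor(n-1)/2\rfloor$, and let $k$ and $L$ be large integers depending on $n$. A \emph{gadget} is a complete binary tree of depth $k+1$ with edges of length $L$. Its root is the \emph{entry}, and each leaf is joined to a common \emph{exit} by a \emph{tail} of length $(k+1)L$. Put $s$ gadgets in series from $o$ to a point $t$. All simple paths from $o$ to $t$ have the same length, which we take as $d$. The two \emph{stubs} of an internal tree node are the points at distance $1$ from it on its child edges.

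\emph{The profiles.} One agent is at $t$, and each gadget has two agents. In a gadget, choose a uniformly random descending path $v_0,\dots,v_k$ from the entry, and define states $0,\dots,2k$ as follows. In state $2\tau$ the agents occupy the two stubs of $v_\tau$. The agent on the edge toward $v_{\tau+1}$ moves to the left stub of $v_{\tau+1}$, giving state $2\tau+1$. The other agent then moves to the right stub of $v_{\tau+1}$, giving state $2\tau+2$. The \emph{current node} in state $m$ is $v_{\lceil m/2\rceil}$.

For any combination of states, a path through all current nodes shows that $\OPT\le1$. Suppose the mechanism has ratio $\rho\le n$, so that $\E\,\MC\le\rho$ on these profiles.

\emph{Waste.} For each output $R$, fix a cheapest path $P$ to $t$. The \emph{waste} $\omega$ of a gadget is the length of the symmetric difference of $P$ and $R$ inside it. Since $|R|\le|P|$, the total waste is at most $2|P\setminus R|=2c(t)$. Each gadget has the following properties.
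\begin{enumerate}
\item[(a)] If $v\in P$ and $w$ is its stub on $P$, then $c(v)\le c(w)\le c(v)+\omega$.
\item[(b)] If $v\in P$ and $w$ is its other stub, then $c(w)\ge c(v)+1-\omega$. Indeed, a path to $w$ travels at least $1$ off $P$ within the gadget after leaving $v$ or the exit, and the exit costs at least $c(v)$.
\item[(c)] If $v'$ is a child of $v$, then $c(v)\le c(v')+\omega$. This is clear if some cheapest path to $v'$ passes through $v$. Otherwise $v'\notin P$, and a cheapest path to $v'$ climbs a whole tail that is off $P$. Then $c(v')\ge c(\text{entry})+(k+1)L-\omega\ge c(v)-\omega$.
\item[(d)] The current node is off $P$ with probability at most $\delta=3n/L$. In that event, reaching an agent at one of its stubs requires a whole tree edge or tail off $P$. So $\MC+\omega\ge L$, whereas $\E[\MC+\omega]\le3\rho$.
\end{enumerate}

\emph{One gadget.} Fix the states of all other gadgets. Taking expectations over the descending path and the mechanism, let $\omega_m$ be the expected waste in state $m$. Let $a_\tau$ and $b_\tau$ be the expected cost of $v_\tau$ in states $2\tau$ and $2\tau+1$, respectively. When the current node is off $P$, we use only that the costs of a node and its stub differ by at most $1$.

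Given state $2\tau$, the stub about to be vacated is uniform among the two stubs of $v_\tau$. We bound its cost before the move by (a) and (b), and after the move by (a). Lemma \ref{lem:move} gives
\[
a_\tau+\tfrac12(1-\omega_{2\tau})-\tfrac32\delta\le b_\tau+\omega_{2\tau+1}+\delta.
\]
For the stub vacated next, we use (b) before the move and (c) after it:
\[
b_\tau+1-\omega_{2\tau+1}-2\delta\le a_{\tau+1}+\omega_{2\tau+2}+1.
\]
Sum both inequalities over $\tau=0,\dots,k-1$. Since $a_0\ge0$ and $a_k\le\rho+1\le n+1$,
\[
\frac1{2k+1}\sum_{m=0}^{2k}\omega_m\ge\frac{k/2-5k\delta-n-1}{4k+2}\ge\frac1{10}
\]
for sufficiently large $k$ and $L$.

Finally, give each gadget an independent descending path and an independent uniform state. Every gadget then has expected waste at least $1/10$. Hence $s/10\le2\E\,c(t)\le2\rho$, and $\rho\ge(n-2)/40$.
\end{proof}

\subsection{A Constant Budget Factor}

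With extra length, a mechanism can give a suspicious agent a separate route and keep the main route away from the place they may have come from. We show that it must do so at many nested scales at once, and that each scale uses length $\Omega(d)$.

\begin{theorem}\label{thm:poly}
Let $\alpha,\rho\ge1$, $J=\lceil20\alpha\rceil$ and $s=\lceil2^{13}J\rho^2\rceil$. If $n\ge s^{(J+1)^2}$, there is a series-parallel network on which no SP mechanism with budget factor $\alpha$ is a $\rho$-approximation for the maximum cost.

Consequently, the worst-case ratio is $n^{\Omega(1/\alpha^2)}$ for each fixed $\alpha$ as $n\to\infty$, and a polylogarithmic ratio on all networks requires $\alpha=\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}
\begin{proof}
The first statement shows that ratio $\rho$ on all networks requires $\log n=O(\alpha^2\log(2\alpha\rho))$, which gives both consequences. To prove it, suppose such a mechanism exists on the following network.

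\emph{The network.} Let $\ell_0=1$ and $\ell_j=s(1+\ell_{j-1})$, so that $s^j\le\ell_j\le3s^j$. Set $d=\ell_J$ and $K=\lceil8\alpha d\rceil\le s^{J+1}$. We define networks $H_j$ with a left and a right end. The network $H_0$ is a unit edge. For $j\ge1$, the network $H_j$ has \emph{joints} $v_0,\dots,v_s$, of which $v_0$ and $v_s$ are the ends. Between $v_{i-1}$ and $v_i$ lies \emph{bundle} $i$, consisting of $K$ parallel \emph{branches}. Branch $g$ is a unit edge from $v_{i-1}$ to a vertex $w_{i,g}$, followed by a copy of $H_{j-1}$ from $w_{i,g}$ to $v_i$. Every simple path between the ends of $H_j$ has length $\ell_j$. We use $H_J$, with $o$ at its left end.

\emph{A random profile.} Let $p=1-1/J$. To \emph{populate} a copy of $H_0$, put one agent at its left end. To populate a copy of $H_j$ with $(sK)^j$ agents, split them in a fixed way into $sK$ equal groups, and put one group at each $w_{i,g}$. For each bundle $i$, independently choose a uniform branch $g_i$ and a bit $\xi_i$ with $\Pr[\xi_i=1]=p$. If $\xi_i=1$, use the group at $w_{i,g_i}$ to populate the copy of $H_{j-1}$ in that branch recursively.

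Populate $H_J$ and put one more agent at its right end. This uses $(sK)^J+1\le s^{(J+1)^2}$ agents. A path of length $d$ that follows the chosen branches passes within distance $1$ of every agent. So $\E\,\MC\le\rho$ for every realization of the profile.

We will prove the following claim. Fix a copy of $H_j$ with $j\ge1$, and condition on its being populated and on all random choices outside it. Let $Y_i$ be the length of $R$ in the branches of bundle $i$ other than $g_i$. Then
\begin{equation}\label{eq:claim}
\E\sum_{i=1}^s\xi_iY_i\ge\ell_j/2.
\end{equation}
The branches counted here contain no populated copy, so the lengths counted for different populated copies are disjoint. The expected number of populated copies of $H_j$ is $(ps)^{J-j}$, and $p^{J-1}\ge1/e$. The claim thus gives the contradiction
\[
\E|R|\ge\sum_{j=1}^J(ps)^{J-j}\,\frac{s^j}{2}\ge\frac{Js^J}{2e}\ge\frac{Jd}{6e}>\alpha d.
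\]

To prove \eqref{eq:claim}, write $w_i=w_{i,g_i}$ and set
\[
m_i=\min\{c(v_{i-1}),c(v_i)\},\qquad\Delta_i=|c(v_i)-c(v_{i-1})|,\qquad M=\max_{0\le i\le s}c(v_i).
\]

\textbf{Step 1: the costs of the joints.} Every joint of a populated copy is within distance $1$ of an agent. For $v_i$ with $i<s$, use an unmoved group in bundle $i+1$. The joint $v_s$ is either the right end of $H_J$ or a joint of the enclosing copy, so induction applies. Thus $\E M\le\rho+1\le2\rho$ for every realization of the profile.

For $a<b<b'$, every path from $o$ to $v_b$ meets $v_a$ or $v_{b'}$. So $c(v_b)\ge\min\{c(v_a),c(v_{b'})\}$, and the sequence $c(v_i)$ is unimodal. It follows that $\sum_i\Delta_i\le2M$, and that $\{i:m_i>\theta\}$ is an interval for every $\theta$.

\textbf{Step 2: the joints cannot track the bits.} Let $S_k=\sum_{i\le k}(\xi_i-p)$. Writing $m_i=\int_0^M\mathbf 1[m_i>\theta]\,d\theta$ and using the interval property gives
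\[
\sum_im_i(\xi_i-p)\le2M\max_k|S_k|.
\]
Doob's $L^2$ maximal inequality gives $\E\max_k|S_k|\le2\sqrt{sp(1-p)}$. We average over the mechanism first, so that the bound on $\E M$ applies for each choice of the bits. Since $p(1-p)\ge1/(2J)$,
\begin{equation}\label{eq:corr}
\sum_i\big(\E[m_i\mid\xi_i=1]-\E[m_i\mid\xi_i=0]\big)=\frac{\E\sum_im_i(\xi_i-p)}{p(1-p)}\le8\rho\sqrt{2Js}\le\frac s8.
\end{equation}

\textbf{Step 3: vacated points remain expensive.} A path from $o$ to $w_{i,g}$ travels at least $1$ inside branch $g$ after leaving $v_{i-1}$ or $v_i$. So $c(w_{i,g})$ is at least $m_i+1$ minus the length of $R$ in that branch. Given $\xi_i=0$, the profile is independent of $g_i$. As $\alpha d/K\le1/8$,
\[
\E[c(w_i)\mid\xi_i=0]\ge\E[m_i\mid\xi_i=0]+\tfrac78.
\]
With all other choices fixed, changing $\xi_i$ from $0$ to $1$ only moves agents located at $w_i$. Lemma \ref{lem:move} gives $\E[c(w_i)\mid\xi_i=1]\ge\E[c(w_i)\mid\xi_i=0]$. Together with \eqref{eq:corr}, this yields
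\begin{equation}\label{eq:excess}
\E\sum_i\xi_i\big(c(w_i)-m_i\big)\ge\tfrac34ps.
\end{equation}

\textbf{Step 4: expensive points require a separate route.} Call bundle $i$ \emph{crossed} if it contains a simple path between $v_{i-1}$ and $v_i$ whose length outside $R$ is $\Delta_i$. For $0<i<s$, a cheapest path to $v_i$ traverses either all of bundles $1,\dots,i$ or all of bundles $s,\dots,i+1$, and these bundles are crossed. Hence at most one bundle is not crossed.

Every bundle satisfies $c(w_i)-m_i\le\Delta_i+1$. Suppose bundle $i$ is crossed. If the crossing path uses branch $g_i$, it passes through $w_i$, so $c(w_i)-m_i\le\Delta_i$. Otherwise $Y_i+\Delta_i\ge\ell_j/s\ge1$, which gives $1\le sY_i/\ell_j+\Delta_i$. In both cases $c(w_i)-m_i\le2\Delta_i+sY_i/\ell_j$. Summing over the bundles,
\[
\sum_i\xi_i\big(c(w_i)-m_i\big)\le4M+1+\frac s{\ell_j}\sum_i\xi_iY_i.
\]
By \eqref{eq:excess} and $p\ge19/20$, we get $\E\sum_i\xi_iY_i\ge\ell_j(3p/4-9\rho/s)\ge\ell_j/2$. This is \eqref{eq:claim}.
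\end{proof}

\subsection{A Large Budget Factor}

Our last result shows that Corollary \ref{cor}(ii) is tight.

\begin{theorem}\label{thm:tree}
For every $\alpha\ge1$, there is a tree on which every SP mechanism with budget factor $\alpha$ has maximum-cost ratio at least $\frac12\lfloor\log n/\log(3\alpha\log n)\rfloor$. Hence for $\log^2n\le\alpha\le n$, the best ratio that randomized SP mechanisms can guarantee on all networks is $\Theta(\log n/\log\alpha)$.
\end{theorem}
\begin{proof}
Let $J=\lfloor\log n/\log(3\alpha\log n)\rfloor$, which we may assume is positive. Let $K=\lceil2\alpha J\rceil\le3\alpha\log n$, so that $K^J\le n$. Take the complete $K$-ary tree of depth $J$ with unit edges and root $v_0=o$, and let $d=J$. Start with $K^{J-1}$ agents at each child of $v_0$.

Suppose there are $K^{J-j-1}$ agents at each child of $v_j$, and $\E\,c(v_j)\ge j/2$. The range covers at most $\alpha d\le K/2$ of the total length of the $K$ child edges. So some child $v_{j+1}$ has $\E\,c(v_{j+1})\ge(j+1)/2$. If $j+1<J$, spread the agents at $v_{j+1}$ equally over its children. By Lemma \ref{lem:move}, this preserves the inequality.

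In the final profile, the agent at $v_J$ has expected cost at least $J/2$. Every agent is within distance $1$ of the path from $o$ to $v_J$, so $\OPT\le1$. The last statement follows from this bound, the trivial lower bound of $1$, and Corollary \ref{cor}(ii).
\end{proof}

\section{Conclusion}

On general networks, strategyproof accessibility ranges lose a factor of $\Theta(n)$ for both objectives when no extra length is allowed. With randomization, a constant budget factor restores a constant ratio for the social cost. For the maximum cost, a polylogarithmic ratio needs, and is achieved with, a budget factor of $(\log n)^{\Theta(1)}$. The exponent lies between $1/2$ and $1$, and determining it is the main open problem. It also remains open how much deterministic mechanisms gain from extra length, and whether the logarithm in Theorem \ref{thm:sc} is needed.

\end{document}
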